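\documentclass[aps,pra,groupedaddress,amsmath,amsfonts,amssymb]{revtex4}
\begin{document}

\def\Tr{{\mbox{tr}}\,}
\def\E{{\mbox{E}}}
\def\per{{\mbox{per}}\,}

\title{Unbounded non-locality without entanglement in ensembles of identical states}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We compare two classes of measurements on identical copies of a quantum
state. In an LOCC measurement the copies are measured one at a time,
adaptively and as often as one likes. A nonentangled measurement is only
required to have POVM elements which are sums of products. The two classes
attain the same Fisher information. We show that they can nevertheless need
very different numbers of copies. For states at distance of order
$N^{-1/2}$ from the maximally mixed state, with the dimension $d$ large and
even and $N$ sufficiently large, we construct a selection problem which a
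nonentangled measurement solves with $N$ copies while LOCC needs
$\Omega(Nd/\ln d)$. This is optimal up to the logarithm: in the same limit,
$(d+1)N$ copies measured one by one do as well as any collective measurement
on $N$. For a yes/no question about nearly maximally mixed states we obtain
a factor $d^{0.04}$, for infinitely many $d$. Finally we construct a
selection problem for uniformly random pure states in which, as
$d\to\infty$, a nonentangled measurement on two copies scores twice as much
as any LOCC measurement on $o(\sqrt{d/\ln d})$ copies.
\end{abstract}

\maketitle

\section{Introduction}

The number of copies needed to learn something about an unknown quantum
state depends on how the copies may be measured. Gill and Massar \cite{GM}
showed that when $N$ copies of a $d$ dimensional state are measured
separately, the Fisher information $I^N$ and Helstrom's matrix $H$ obey
\begin{equation}
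\Tr H^{-1}I^N\le N(d-1).
\label{GM}
\end{equation}
They also showed that for mixed states a collective measurement can violate
(\ref{GM}), and they asked how large the gain can be.

Their proof of (\ref{GM}) does not use the fact that the copies are measured
separately. It only uses the product form of the POVM elements. Gill and
Massar call measurements of this form {\it nonentangled}, and they point out
that not all of them can be carried out by local operations and classical
communication (LOCC). This is the `non-locality without entanglement' of
Bennett {\it et al.}\ \cite{Bennett}. The Fisher information cannot tell the
two classes apart. One might therefore expect the distinction to fade in a
large ensemble, and the advantage of collective measurements to come
entirely from entangled POVM elements. We shall show that for general
decision problems this is not so.

A small example shows the mechanism. Suppose that the state carries four
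bits, stored in incompatible observables, and that reading one bit uses up a
batch of copies. Consider the patterns
\begin{equation}
001{*},\quad 0{*}01,\quad 01{*}0,\quad {*}000
\label{patterns}
\end{equation}
and their four complements, where $*$ denotes a bit which is not read. Every
string of four bits matches exactly one of these eight patterns
\cite{Savicky,KRS}. Each pattern can be checked by a product operator on
three batches. After symmetrizing over the batches, these eight operators
add up to the identity. So there is a nonentangled measurement on three
batches which reports the right pattern, as if it had known in advance which
bit to leave unread. An experimenter reading the bits in turn has no safe
first move, since each bit is omitted by some pattern.

The question is how much this apparent foresight is worth, when the
experimenter may measure arbitrary observables, measure weakly, and return
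to copies already measured. We find the following.

\begin{itemize}
\item Near the maximally mixed state and for large $N$, it can be worth a
factor of order $d/\ln d$ in the number of copies. In this regime no
measurement of any kind gains more than a factor $d+1$.

\item In the same regime it can be worth a power of $d$ even when the
question has only two answers.

\item For pure states, two copies can be worth more than any number which
is small compared with $\sqrt{d/\ln d}$. This number is exponential in the
number of qubits.
\end{itemize}

The decision problems are built for the purpose. Our results do not affect
the bounds on the mean quadratic error in \cite{GM}.

\section{LOCC and nonentangled measurements}\label{classes}

A positive operator on $n$ copies is {\it nonentangled\/} if it is a sum of
tensor products of $n$ positive operators. A measurement is nonentangled if
all its POVM elements are. Such measurements are now usually called
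separable. We avoid this word, because in \cite{GM} it means LOCC.

An {\it LOCC measurement\/} is a finite sequence of steps. In each step an
instrument with finitely many outcomes acts on one copy, together with an
ancilla private to that copy. The choice of the copy and of the instrument
may depend on all previous outcomes. Any random choices and the final answer
are counted as part of the record. Our bounds do not depend on the number of
steps or outcomes, so they also hold for limits of LOCC measurements.

Every LOCC measurement is nonentangled. For product POVM elements the cross
terms between different copies cancel in the Fisher information, and what
remains is a sum of single-copy information matrices \cite{GM}. Both classes
therefore attain the same Fisher information. See \cite{Hayashi} for the
corresponding theory of asymptotic estimation.

Let us recall what is known about the difference between the classes.
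Quantitative versions of \cite{Bennett} were obtained in \cite{Childs}.
Chitambar and Hsieh \cite{CH} separated the classes for a pair of mixed
states, and Aubrun and Lancien \cite{AL} asked whether the ratio of the
associated norms is bounded. In these works, and in the multi-copy results
of \cite{LWZ}, each system is divided among distant parties. In our setting
each party holds a whole copy of the same state. Large separations in this
setting are known between single-copy and {\it entangled\/} measurements
\cite{CCHL}, and the interpolation through measurements on a bounded number
of copies has recently been settled for tomography \cite{Keskin,NZ}. We know
of no published result in which nonentangled measurements save an unbounded
factor over LOCC between identical copies.

This leaves three questions:
\begin{enumerate}
\item what part of the collective advantage can a nonentangled measurement
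achieve in a large ensemble?
\item can it save an unbounded factor in testing a hypothesis?
\item can it replace many copies by a bounded number?
\end{enumerate}

\section{Results}\label{results}

Write $\langle A\rangle$ for the trace of $A$ divided by the dimension of
the space on which it acts. Let $T_1,\dots,T_p$, with $p=d^2-1$, be
traceless Hermitian matrices with $\langle T_aT_b\rangle=\delta_{ab}$. We
choose this basis to contain the matrices
\begin{equation}
T_a=\sqrt{d/2}\,\big(|x\rangle\langle y|+|y\rangle\langle x|\big),
\qquad a=\{x,y\},
\label{edges}
\end{equation}
one for each edge $a$ of the complete graph on the basis states. The first
three theorems concern the states
\begin{equation}
\rho_h=\frac1d\Big(I+\frac{h\cdot T}{\sqrt N}\Big),\qquad
h\in{\mathbb R}^p,\quad |h|\le N^{1/8}.
\label{local}
\end{equation}
The dimension is fixed first and $N$ is then taken large. Priors on $h$ are
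always conditioned on the ball in (\ref{local}). Note that $N$ fixes the
scale of the problem, and need not equal the number of copies used.

Our main result answers question 1.

\bigskip
\noindent{\bf Theorem I:\/}
For every sufficiently large even $d$ there are a list of $d^{O(\ln d)}$
observables with eigenvalues $\pm1$, and a threshold $z>0$, with the
following property. Let $h$ be standard normal, and let the task be to name
an observable $C$ in the list such that $\Tr\rho_hC\ge z/\sqrt N$. Then for
all sufficiently large $N$:
\begin{enumerate}
\item[(a)] a nonentangled measurement on $N$ copies succeeds with
probability at least $0.99$;
\item[(b)] every LOCC measurement on at most $10^{-7}Nd/\ln d$ copies
succeeds with probability at most $0.01$.
\end{enumerate}
\bigskip

The next statement shows that this factor is optimal up to the logarithm. It
is a simple instance of quantum local asymptotic normality \cite{GJ}, and we
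include a direct proof for completeness.

\bigskip
\noindent{\bf Theorem II:\/}
Fix $d$, a finite set of answers, a prior on $h$, and a bounded measurable
payoff depending on the answer and on $h$. Let $v_N$ be the best mean payoff
of an arbitrary measurement on $N$ copies of $\rho_h$. Let $v'_N$ be the
best mean payoff obtained by measuring $(d+1)N$ copies one by one, without
adaptation. Then $\limsup v_N\le\liminf v'_N$.
\bigskip

Thus near the maximally mixed state, almost the largest possible collective
advantage can be obtained without a single entangled POVM element. We now
turn to question 2.

\bigskip
\noindent{\bf Theorem III:\/}
There is a constant $c>0$ such that the following holds for $d=4^m+1$, with
$m$ sufficiently large, and for all sufficiently large $N$. There are two
disjoint sets of states of the form (\ref{local}) such that:
\begin{enumerate}
\item[(a)] a nonentangled measurement on $3^mN$ copies decides which set
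contains the state, with probability at least $0.99$ for every state in
either set;
\item[(b)] an LOCC measurement which does so with probability at least $3/4$
for every such state needs at least $c\,3.2^mN/m^2$ copies.
\end{enumerate}
The ratio of the two numbers of copies exceeds $d^{0.04}$.
\bigskip

This theorem transfers a separation of Kothari, Racicot-Desloges and Santha
\cite{KRS} from decision trees to arbitrary LOCC measurements. Our last
theorem answers question 3. Here it is $d$ which tends to infinity.

\bigskip
\noindent{\bf Theorem IV:\/}
Fix $k\ge2$. For every sufficiently large $d$ there is a list of $d^{10k}$
operators $\Pi_j$, each a sum of $k$ one dimensional projectors, with the
following property. Let $\psi$ be a uniformly random pure state, and give
the answer $j$ the score $d\langle\psi|\Pi_j|\psi\rangle-k$, so that a blind
guess has mean score $0$. Then as $d\to\infty$:
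\begin{enumerate}
\item[(a)] a nonentangled measurement on $k$ copies has mean score at least
$k-o(1)$;
\item[(b)] every LOCC measurement on $n=o(\sqrt{d/\ln d})$ copies has mean
score at most $1+o(1)$.
\end{enumerate}
\bigskip

A single copy already scores $1-o(1)$. So in this problem LOCC gains nothing
to leading order from all its other copies.

\section{Preliminary results}\label{prelim}

\subsection{Completing a nonentangled measurement}\label{completion}

Suppose that $W_j$ are nonentangled positive operators with
\begin{equation}
\sum_jW_j=I+\sum_F\alpha_FB_F .
\label{almost}
\end{equation}
Here the $\alpha_F$ are real, and each $B_F$ is Hermitian, has norm at most
one, and is diagonal in some product basis. Put $\eta=\sum_F|\alpha_F|$. The
operator $|\alpha_F|I-\alpha_FB_F$ is positive and diagonal in a product
basis, hence nonentangled. Therefore
\begin{equation}
\frac{W_j}{1+\eta}\qquad\mbox{and}\qquad
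\frac1{1+\eta}\sum_F\big(|\alpha_F|I-\alpha_FB_F\big)
\label{complete}
\end{equation}
form a nonentangled measurement. On the last outcome we give an arbitrary
answer. This is an elementary use of the fact that operators close to the
identity are nonentangled \cite{GB}.

\subsection{Interrupting an LOCC measurement}\label{interrupt}

What distinguishes an LOCC measurement is that it can be stopped halfway.
The idea of stopping it when a threshold is crossed goes back to
\cite{Bennett,Childs}.

After $t$ steps, the POVM element of the record is a tensor product.
Dividing each factor by its trace gives density matrices
$\phi_1(t),\dots,\phi_n(t)$, of which only one changes at each step. Let $Q$
be the distribution of the record when every copy is in the state $I/d$. The
probability of the record in the state $\rho^{\otimes n}$ is
\begin{equation}
Q(\mbox{record})\prod_{i=1}^n d\,\Tr\rho\,\phi_i(t).
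\label{likelihood}
\end{equation}
The POVM element of a record is the sum of those of its continuations. This
says that under $Q$ the operator $\Phi(t)=\bigotimes_i\phi_i(t)$ is a
martingale starting at $I/d^n$. Taking partial traces, $\phi_i(t)$ and
$\phi_i(t)\otimes\phi_{i'}(t)$, $i\ne i'$, are martingales too. Since the
number of steps is bounded, optional stopping applies.

\subsection{The limit of large $N$}\label{largeN}

Consider an LOCC measurement on $n\le rN$ copies of $\rho_h$. Define
\begin{equation}
u_i(t)=\big(\Tr T_a\phi_i(t)\big)_a,\qquad
X_t=\frac1{\sqrt N}\sum_iu_i(t),\qquad
J_t=\frac1N\sum_iu_i(t)u_i(t)^\top .
\end{equation}
Since $|u_i|^2=d\,\Tr\phi_i^2-1\le d-1$, we have
\begin{equation}
\Tr J_t\le r(d-1),
\label{budget}
\end{equation}
which is (\ref{GM}) for an individual record. One step changes $J_t$ by
$O(1/N)$.

We need three more facts. In this subsection and in Sections \ref{select}
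and \ref{yesno}, $o(1)$ refers to $N\to\infty$ with $d$ and $r$ fixed. All
estimates are uniform over LOCC measurements and stopping times $\sigma$.

{\it 1. Negligible events.} The likelihood ratio in (\ref{likelihood}) is
$L_\sigma(h)=\prod_i(1+h\cdot u_i(\sigma)/\sqrt N)$. For Hermitian $A$ we
have
$\E_Q(\Tr A\Phi(\sigma))^2\le\E_Q\Tr A^2\Phi(\sigma)=\langle A^2\rangle$.
This gives
\[
\E_QL_\sigma(h)^2\le(1+|h|^2/N)^n\le e^{r|h|^2},\qquad
\E_Q|X_\sigma|^2\le rp .
\]
By the Cauchy-Schwarz inequality, an event of $Q$-probability $o(1)$ has
probability $o(1)$ for each fixed $h$. By dominated convergence the same
holds under any fixed prior. In particular $|X_\sigma|\le N^{1/9}$ with
probability $1-o(1)$.

{\it 2. The posterior is normal.} Expanding the logarithm, we find
uniformly for $|h|\le N^{1/8}$
\[
L_\sigma(h)=(1+o(1))\exp\big(h\cdot X_\sigma-\tfrac12h\cdot J_\sigma h\big).
\]
Let the prior be normal with mean zero and covariance $I/g$, for a fixed
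$g>0$, and put $\Gamma=gI+J_\sigma$. On the event $|X_\sigma|\le N^{1/9}$,
the normal law with mean $\Gamma^{-1}X_\sigma$ and covariance $\Gamma^{-1}$
gives mass $1-o(1)$ to the ball $|h|\le N^{1/8}$. On that ball the posterior
density is therefore $1+o(1)$ times this normal density.

{\it 3. Information cannot be taken back.} For every fixed $\epsilon>0$,
with probability $1-o(1)$,
\begin{equation}
J_\sigma\le J_{\rm end}+\epsilon I .
\label{monotone}
\end{equation}
To see this put $\delta_i=u_i({\rm end})-u_i(\sigma)$ and
$R=N^{-1}\sum_iu_i(\sigma)\delta_i^\top$. Then
\[
J_{\rm end}-J_\sigma=N^{-1}\sum_i\delta_i\delta_i^\top+R+R^\top .
\]
Given the record at time $\sigma$, the $\delta_i$ are centred and pairwise
uncorrelated under $Q$, because $u_i$ and $u_i\otimes u_{i'}$ are
martingales. They are also bounded. Hence $\E_Q\Tr R^\top R=O(1/N)$, and
(\ref{monotone}) follows from fact 1.

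If $h$ is restricted to some of the coordinates, these facts hold with $X$
and $J$ restricted to the same coordinates.

\section{Selecting an observable}\label{select}

In this section we prove Theorems I and II. For Theorem I, let $q=d/2$ and
\begin{equation}
\ell=\lceil3072\ln d\rceil,\quad z=\frac{\sqrt\ell}8,\quad
K=d^{14\ell},\quad \beta=\frac1{15360\ln d},\quad r=\frac{\beta d}{640}.
\label{constants}
\end{equation}
Note that $r\ge10^{-7}d/\ln d$.

Let $\mu$ be a perfect matching of the $d$ basis states, and attach a sign
$\varepsilon_a$ to each of its $q$ edges. Let $c$ be the unit vector with
components $\varepsilon_a/\sqrt q$ for $a\in\mu$, and zero elsewhere. Then
$C=c\cdot T$ has eigenvalues $\pm1$, and $\Tr\rho_hC=c\cdot h/\sqrt N$.

We choose $K$ signed matchings independently and uniformly, and take the
list to be $\pm C_1,\dots,\pm C_K$. Below we impose two conditions on the
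list. Neither involves $N$, and for large $d$ they hold together with
positive probability.

\subsection{The nonentangled measurement}

For an edge $a$, let $o_a$ be the sign of the collective observable
\begin{equation}
Y_a=\frac1{\sqrt N}\sum_{i=1}^NT_a^{(i)},
\label{Y}
\end{equation}
with the convention that the sign of zero is $+1$. Thus $o_a^2=I$. The $o_a$
belonging to one matching are all diagonal in the same product basis, the
one built from the vectors $(|x\rangle\pm|y\rangle)/\sqrt2$. Define
\begin{equation}
S_j=\sum_{a\in\mu_j}\varepsilon_{ja}o_a,\qquad
W_j=\frac{S_j^{2\ell}}{KZ},
\label{W}
\end{equation}
where $Z$ is the $2\ell$th moment of a sum of $q$ independent random signs.
Each $W_j$ is positive and nonentangled.

The measurement will select a matching with probability proportional to a
high power of the evidence which that matching would supply. We have
borrowed the device of weighting the members of a design by the square of a
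polynomial of low degree from decoded quantum interferometry \cite{DQI}; see
also \cite{YZ}.

Expand $S_j^{2\ell}$ using $o_a^2=I$. The constant term is $Z$. The other
terms are multiples of $\prod_{a\in F}\varepsilon_{ja}o_a$, where
$F\subset\mu_j$ and $1\le|F|\le2\ell$, with coefficients at most
$q^{2\ell}$. So (\ref{almost}) holds with $B_F=\prod_{a\in F}o_a$, where $F$
runs over at most $d^{4\ell}$ partial matchings.

Each $\alpha_F$ is an average of $K$ independent centred variables bounded
by $d^{2\ell}$, and it does not depend on $N$. Hence
$\E\,\eta\le d^{6\ell}/\sqrt K=d^{-\ell}$. Our first condition on the list
is $\eta\le4d^{-\ell}$, which has probability at least $3/4$.

We use the measurement (\ref{complete}), and split $W_j$ according to the
sign of $S_j$. Both parts are nonentangled. The answer is
${\rm sign}(S_j)\,C_j$. The probability of success is at least
\begin{equation}
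\frac1{(1+\eta)K}\sum_j\E\Big[\frac{S_j^{2\ell}}Z\,
{\bf 1}\{{\rm sign}(S_j)\,c_j\cdot h\ge z\}\Big].
\label{success}
\end{equation}
The $j$th expectation is over $h$ and over the result of measuring every
copy in the basis of $\mu_j$.

Fix $j$ and let $N\to\infty$. By the central limit theorem the $Y_a$,
$a\in\mu_j$, tend in distribution to $h_a$ plus independent standard normal
noise. In the limit the $o_a$ are independent random signs. Given these
signs, the $h_a$ are independent, with mean $o_a/\sqrt\pi$ and variance at
most one. So ${\rm sign}(S_j)\,c_j\cdot h$ has conditional mean
$|S_j|/\sqrt{\pi q}$ and conditional variance at most one.

In the limit the weight $S_j^{2\ell}/Z$ has mean one. It changes the law of
the signs, but not the law of $h$ given the signs. Counting the terms of $Z$
in which $\ell$ different edges occur twice each, we get for large $d$
\[
Z\ge(2\ell-1)!!\;q(q-1)\cdots(q-\ell+1)\ge(\ell q/2e)^\ell .
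\]
So the event $S_j^2\le\ell q/9$ has weighted probability at most
$(2e/9)^\ell$. Outside this event the conditional mean exceeds $3z/2$. By
Chebyshev's inequality, the limit of (\ref{success}) is at least
\[
\frac{1-(2e/9)^\ell-4/z^2}{1+\eta}.
\]
This tends to one with $d$, which proves part (a).

\subsection{Few directions can be measured well}

Let ${\cal A}$ be the set of real symmetric $p\times p$ matrices with
$0\le A\le I$ and $\Tr A\le rd$. Our second condition on the list is
\begin{equation}
\#\{j:\ c_j\cdot Ac_j\ge\beta/2\}\le d^5\qquad
\mbox{for every }A\in{\cal A}.
\label{few}
\end{equation}
We show that its probability tends to one with $d$.

Fix $A$ and a matching $\mu$. Let $B$ be the restriction of $A$ to the
coordinates in $\mu$, so that
$q\,c\cdot Ac=\varepsilon\cdot B\varepsilon$. With $\xi$ a standard normal
vector,
\[
\E_\varepsilon e^{\varepsilon\cdot B\varepsilon/4}
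=\E_\xi\E_\varepsilon e^{\xi\cdot B^{1/2}\varepsilon/\sqrt2}
\le\E_\xi e^{\xi\cdot B\xi/4}=\det(I-B/2)^{-1/2}\le e^{\Tr B}.
\]
A given set of $f$ disjoint edges lies in a random $\mu$ with probability
$1/[(d-1)(d-3)\cdots(d-2f+1)]$. This is at most $(e/q)^f$. Indeed the
geometric mean of these $f$ factors is at least that of all $q$ of them, and
$(d-1)!!\ge q!\ge(q/e)^q$. Expanding
$e^{\Tr B}=\prod_a\big(1+(e^{A_{aa}}-1){\bf 1}\{a\in\mu\}\big)$, we obtain
\[
\E_\mu e^{\Tr B}\le\prod_a\Big(1+\frac eq(e^{A_{aa}}-1)\Big)
\le e^{10\,\Tr A/d}\le e^{10r}.
\]
Markov's inequality now gives
\[
\Pr\{c\cdot Ac\ge\beta/4\}\le e^{10r-\beta d/32}=e^{-\beta d/64}.
\]
Since $\ln K=O(\ln^2d)$, the probability that this happens for $d^5$ or more
members of the list is at most $(Ke^{-\beta d/64})^{d^5}\le e^{-d^5}$ for
large $d$. The set ${\cal A}$ has a $\beta/4$-net in operator norm with at
most $(1+8/\beta)^{d^4}$ points. A union bound over the net proves the
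claim.

\subsection{The bound for LOCC}

Take an LOCC measurement on at most $rN$ copies, and put
\[
A_t=I-(I+J_t)^{-1}.
\]
By (\ref{budget}), $A_t\in{\cal A}$. By fact 2 with $g=1$, $c\cdot A_tc$ is
the amount by which the variance of $c\cdot h$ has been reduced. Say that
$j$ is {\it examined\/} if $c_j\cdot A_tc_j>\beta$ at some time. Let
$\sigma_j$ be the first such time, or the end of the measurement if there is
none.

The map $J\mapsto I-(I+J)^{-1}$ is operator monotone, and it is Lipschitz on
positive matrices. Apply (\ref{monotone}) to each of the $K$ stopping times.
With probability $1-o(1)$, every examined $j$ satisfies
$c_j\cdot A_{\rm end}c_j\ge\beta/2$. By (\ref{few}), the expected number of
examined indices is at most $d^5+o(1)$.

Let ${\cal B}_j$ be the event that $j$ is examined or that the answer is
$\pm C_j$. This event is decided by the record at time $\sigma_j$. Indeed if
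$j$ is not examined, then that record is the complete one. Moreover
\begin{equation}
\sum_j\Pr({\cal B}_j)\le d^5+1+o(1).
\label{count}
\end{equation}

Now consider the posterior at time $\sigma_j$, on the event
${\cal G}_j=\{|X_{\sigma_j}|\le N^{1/9}\}$. By fact 2, $c_j\cdot h$ is
asymptotically normal with mean and variance
\[
m_j=c_j\cdot(I+J_{\sigma_j})^{-1}X_{\sigma_j},\qquad
v_j=1-c_j\cdot A_{\sigma_j}c_j .
\]
The threshold $\beta$ is overshot by at most $O(1/N)$, so
$1-2\beta\le v_j\le1$.

We claim that $m_j$ is almost never large. For fixed $\lambda$, fact 2 shows
that on ${\cal G}_j$ the posterior mean of $e^{\lambda c_j\cdot h}$ is
$(1+o(1))e^{\lambda m_j+\lambda^2v_j/2}$. (Tilting moves the normal law by a
bounded amount, so it stays concentrated in the ball.) The prior mean is
$(1+o(1))e^{\lambda^2/2}$. Averaging over the record therefore gives
\[
\E\big[{\bf 1}_{{\cal G}_j}e^{\lambda m_j}\big]\le(1+o(1))e^{\beta\lambda^2}.
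\]
Taking $\lambda=\pm z/(4\beta)$ we obtain
\begin{equation}
\Pr\{|m_j|\ge z/2\}\le2e^{-z^2/(16\beta)}+o(1).
\label{light}
\end{equation}

On the other hand, on ${\cal G}_j\cap\{|m_j|<z/2\}$ the posterior
probability of $|c_j\cdot h|\ge z$ is at most $2e^{-z^2/8}+o(1)$. Success
requires that, for some $j$, both ${\cal B}_j$ and $|c_j\cdot h|\ge z$
occur. Conditioning on the record at $\sigma_j$, and using (\ref{count}) and
(\ref{light}), we find
\[
\Pr(\mbox{success})\le2Ke^{-z^2/(16\beta)}+2(d^5+1)e^{-z^2/8}+o(1).
\]
By (\ref{constants}) the right hand side is at most
$2d^{-\ell}+4/d+o(1)$. This proves part (b), and with it Theorem I.

\subsection{No measurement gains more than $d+1$}

We now prove Theorem II. Let $(M_b)$ be a measurement on $N$ copies, where
$b$ runs over the answers. For complex $w$ put
\[
\Lambda_w=(I+w\cdot T/\sqrt N)^{\otimes N},\qquad
p_b^N(w)=\langle M_b\Lambda_w\rangle .
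\]
For real $w=h$ these are the probabilities of the answers. They are
polynomials with
$|p_b^N(w)|\le\langle\Lambda_w^\dagger\Lambda_w\rangle^{1/2}\le e^{|w|^2/2}$.
So we may pass to a sequence of measurements whose payoffs tend to
$\limsup v_N$, and along which each $p_b^N$ converges locally uniformly to
an entire function $p_b$.

For real $s,s'$ put $U=\Lambda_{is}\Lambda_{is'}^\dagger$ and
$V=e^{s\cdot s'}\Lambda_{i(s-s')}$. The traces $\langle U^\dagger U\rangle$,
$\langle V^\dagger V\rangle$ and $\langle V^\dagger U\rangle$ factorize over
the copies, and all three tend to $e^{|s|^2+|s'|^2}$. Hence
$\langle(U-V)^\dagger(U-V)\rangle\to0$.

The kernel $\langle M_b\Lambda_{is}\Lambda_{is'}^\dagger\rangle$ is positive
semidefinite. So is its limit, $e^{s\cdot s'}p_b(i(s-s'))$. This means that
$e^{-|s|^2/2}p_b(is)$ is a positive definite function. By Bochner's theorem
it is the Fourier transform of a positive measure. These measures add up to
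the standard normal law, so they have densities $f_b\ge0$ with respect to
it, with $\sum_bf_b=1$. By analytic continuation
\[
p_b(h)=\E f_b(h+\xi),\qquad \xi\mbox{ standard normal}.
\]
Smoothing the $f_b$ by convolution makes them continuous and changes the
mean payoff arbitrarily little.

Now measure each of $(d+1)N$ copies with a finite POVM proportional to a
weighted projective 2-design. In the state $I/d$ the vectors $u_i$ of the
outcomes have covariance $I/(d+1)$. In the state $\rho_h$ they have mean
$h/((d+1)\sqrt N)$. Hence $X=N^{-1/2}\sum_iu_i$ tends in distribution to
$h+\xi$. Answering $b$ with probability $f_b(X)$ reproduces the payoff,
which proves Theorem II.

\section{A question with two answers}\label{yesno}

We now prove Theorem III. We use the following result (Theorem 1 of
\cite{KRS}), which is obtained by iterating (\ref{patterns}). Let $P=4^m$.
There is a function $f:\{0,1\}^P\to\{0,1\}$ with these two properties:
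\begin{enumerate}
\item $\{0,1\}^P$ can be partitioned into subcubes, each fixing at most
$3^m$ bits, on each of which $f$ is constant;
\item a randomized decision tree which computes $f$ with probability at
least $2/3$ on every input makes $\Omega(3.2^m)$ queries in the worst case.
\end{enumerate}

Label the basis states $0,\dots,P$, and let only the parameters $h_a$ of the
edges $\{0,a\}$, $a=1,\dots,P$, be nonzero. Put $\Delta=32\sqrt m$. Define
the {\it bit\/} of a real number as the parity of the integer $\nu$ for
which $\nu\Delta/2$ is nearest to it, with ties broken in a fixed way. We
consider the states (\ref{local}) for which every $h_a$ is within $\Delta/8$
of a multiple of $\Delta/2$. The two sets in Theorem III are given by the
value of $f(x)$, where $x_a$ is the bit of $h_a$.

\subsection{The nonentangled measurement}

On a batch of $N$ copies, let $F_a^0$ and $F_a^1$ be the projectors which
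give the bit of the observable $Y_a$ in (\ref{Y}). They are diagonal in a
product basis. The variable $Y_a$ has mean $h_a$ and variance at most one.
By Bernstein's inequality, for large $N$ its bit differs from $x_a$ with
probability at most $2e^{-\Delta^2/256}=2e^{-4m}$.

Consider a subcube of the partition, fixing the bits $a_1,a_2,\dots$ to the
values $b_1,b_2,\dots$. To it we associate the operator
$F_{a_1}^{b_1}\otimes F_{a_2}^{b_2}\otimes\cdots$ on $3^m$ batches, padded
with identities and averaged over permutations of the batches. This operator
is nonentangled.

Let $\omega$ be any state of one batch. The expectation of this operator in
$\omega^{\otimes3^m}$ is the probability that $P$ independent bits, with
laws $\Tr\omega F_a^b$, lie in the subcube. These probabilities add up to
one. The operators $\omega^{\otimes 3^m}$ span all the permutation invariant
operators, so our operators add up to the identity.

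The outcome of this measurement is distributed as if all $P$ bits had been
read from fresh batches. It gives $f(x)$ except with probability
$2Pe^{-4m}$. This proves part (a).

\subsection{A bit which is measured imprecisely stays hidden}

For $b=0,1$ let $w_b$ be four times the indicator of the set of points
within $\Delta/8$ of $b\Delta/2+\Delta{\mathbb Z}$. This function has period
$\Delta$ and mean one. Put
\[
g=\frac1{m\Delta^2},\qquad \delta=2Pe^{-6m}.
\]
Let $y$ be a normal vector of dimension at most $P$, with arbitrary mean and
with covariance $\Gamma^{-1}$. Suppose that $\Gamma_{aa}\le3g$ for all $a$.
We claim that for every $x$
\begin{equation}
\Big|\E\prod_aw_{x_a}(y_a)-1\Big|\le\frac\delta{1-\delta}.
\label{smooth}
\end{equation}

The argument is that of Banaszczyk \cite{Ban}. The Fourier coefficients of
$\prod_aw_{x_a}$ have modulus at most one, and the constant one equals one.
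So the left hand side is at most $\Theta-1$, where
\[
\Theta=\sum_\nu e^{-\nu\cdot B\nu/2},\qquad B=4\pi^2\Gamma^{-1}/\Delta^2,
\]
and $\nu$ runs over integer vectors. By Poisson summation, shifting the
centre of this sum can only decrease it. Completing the square gives
\[
\sum_\nu e^{-\nu\cdot B\nu/2+\lambda\nu_a}
\le e^{\lambda^2(B^{-1})_{aa}/2}\,\Theta .
\]
Now $(B^{-1})_{aa}\le3/(4\pi^2m)$. Optimizing over $\lambda$, the terms with
$\nu_a\ne0$ contribute at most $2e^{-2\pi^2m/3}\Theta\le2e^{-6m}\Theta$.
Summing over $a$ gives $\Theta-1\le\delta\Theta$, which proves
(\ref{smooth}).

\subsection{From LOCC to a decision tree}

Suppose that an LOCC measurement on at most $rN$ copies is correct with
probability at least $3/4$ on all our states. Let $\pi_x$ be the prior with
density proportional to $e^{-g|h|^2/2}\prod_aw_{x_a}(h_a)$. It is supported
on states whose bits are $x$. Let $L^x_t=\int L_t(h)\,\pi_x(dh)$ be the
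likelihood ratio of the record under this prior.

Consider a record with $|X_t|\le N^{1/9}$, and a set $D$ of coordinates such
that $(J_t)_{aa}\le2g$ for all $a\notin D$. We claim that
\begin{equation}
L_t^x/L_t^{x'}=1+O(\delta)+o(1)\qquad
\mbox{whenever $x$ and $x'$ agree on $D$}.
\label{ratio}
\end{equation}
Indeed, up to a factor independent of $x$, $L^x_t$ is the posterior mean of
$\prod_aw_{x_a}$ divided by its prior mean. Both means are taken for the
plain normal prior of covariance $I/g$. The prior mean is
$1+O(\delta)+o(1)$ by (\ref{smooth}).

By fact 2 we may compute the posterior mean with a normal law of covariance
$\Gamma^{-1}$, where $\Gamma=gI+J_t$. The relative error is $o(1)$, because
this mean is bounded below by a positive number depending only on $d$ and
$r$. Now condition on the coordinates in $D$. The remaining coordinates are
normal, and their inverse covariance is a principal submatrix of $\Gamma$
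with diagonal at most $3g$. By (\ref{smooth}) they contribute a factor
$1+O(\delta)$, whatever their bits. This proves (\ref{ratio}).

We now build a randomized decision tree which simulates the record. Let
$D_t$ be the set of $a$ for which $J_{aa}$ has exceeded $g$ at some time up
to $t$. The tree queries $x_a$ as soon as $a$ enters $D_t$. It draws the
next outcome from its conditional law under $\pi_{x'}$, where $x'$ agrees
with $x$ on $D_t$ and is zero elsewhere.

The times at which $D_t$ grows cut a record into at most $P+1$ phases.
Consider a phase from $t_1$ to $t_2$. Apart from a common factor, the
simulation gives it the probability $L^{x'}_{t_2}/L^{x'}_{t_1}$, while its
true probability under $\pi_x$ is $L^x_{t_2}/L^x_{t_1}$. At both times
$J_{aa}\le g+O(1/N)$ for all $a\notin D_{t_1}$. So (\ref{ratio}) applies at
both ends, provided that $|X|\le N^{1/9}$ there.

By fact 1, this proviso holds at the ends of all the phases with true
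probability $1-o(1)$. The simulated and true records are therefore within
$O(P\delta)+o(1)$ in total variation. Note that $P\delta\to0$ as
$m\to\infty$.

It remains to count the queries. For our edges,
\[
\sum_a(\Tr T_a\phi)^2\le2d\sum_a|\phi_{0a}|^2\le2d\,\phi_{00}.
\]
Under $Q$ the variables $d\,(\phi_i)_{00}$ are bounded, pairwise
uncorrelated, and of mean one. So with probability $1-o(1)$ the trace of
$J_{\rm end}$ over our coordinates is at most $2r+1$. By (\ref{monotone}),
with probability $1-o(1)$ every $a\in D_{\rm end}$ has
$(J_{\rm end})_{aa}\ge g/2$. Thus $|D_{\rm end}|\le(4r+2)/g$ with
probability $1-o(1)$ under $\pi_x$.

We stop the tree if it would make more queries than this. For large $m$ and
then large $N$, it computes $f$ with probability at least $2/3$ on every
input. Hence $(4r+2)/g=\Omega(3.2^m)$, that is $r=\Omega(3.2^m/m^2)$. This
proves part (b). The last statement of Theorem III follows from
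$\ln(16/15)/\ln4>0.046$.

\section{Pure states}\label{pure}

We now prove Theorem IV. In this section $k$ is fixed and $o(1)$ refers to
$d\to\infty$. Let $K=d^{10k}$, choose $Kk$ independent uniformly random unit
vectors $v_{jl}$, and put
\[
\Pi_j=\sum_{l=1}^k|v_{jl}\rangle\langle v_{jl}|,\qquad
s_0=\frac{4\ln(8Kk)}d,\qquad s=ks_0 .
\]
We shall use the moment formula
\begin{equation}
\E_\psi\prod_{i=1}^nd\,|\langle\phi_i|\psi\rangle|^2
=\frac{\per G(\phi_1,\dots,\phi_n)}{\kappa_n},\qquad
\kappa_n=\prod_{i=0}^{n-1}\Big(1+\frac id\Big),
\label{moment}
\end{equation}
where $G$ is the Gram matrix of the unit vectors $\phi_i$. It holds because
$\E\,|\psi\rangle\langle\psi|^{\otimes n}$ is proportional to the projector
on the symmetric subspace.

\subsection{Properties of the list}

For a random unit vector $v$ and a fixed unit vector $\phi$,
\begin{equation}
\Pr\{|\langle v|\phi\rangle|^2>s_0\}=(1-s_0)^{d-1}\le(8Kk)^{-2}.
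\label{tail}
\end{equation}
So with probability $1-o(1)$, any two vectors belonging to the same $j$ have
squared overlap at most $s_0$. In particular $\|\Pi_j\|\le1+o(1)$ uniformly
in $j$.

Next we show that with probability $1-o(1)$
\begin{equation}
\sum_j(\Tr\Pi_j\phi-s)_+\le20\qquad
\mbox{for every density matrix }\phi .
\label{spread}
\end{equation}
By (\ref{moment}), $\E\,e^{d|\langle v|\phi\rangle|^2/2}\le2$. Hence for a
fixed set of $f$ of our vectors, the sum of their squared overlaps with a
fixed unit vector exceeds $10+fs_0/2$ with probability at most
$2^fe^{-5d}(8Kk)^{-f}$.

We take a union bound over all sets, and over a $1/4$-net of the unit sphere
with at most $81^d$ points. The total probability is at most
$(81e^{-5})^d\sum_f4^{-f}=o(1)$. Passing from the net to the sphere costs a
factor two. So for every set of $f$ vectors and every unit vector, the sum
is at most $20+fs_0$. Choosing the set where the squared overlap exceeds
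$s_0$ gives $\sum_{jl}(|\langle v_{jl}|\phi\rangle|^2-s_0)_+\le20$. This
implies (\ref{spread}) for pure states, and by convexity for all states.

\subsection{The nonentangled measurement}

Let $W_j=K^{-1}d^k\bigotimes_l|v_{jl}\rangle\langle v_{jl}|$. Expand
$\sum_jW_j$ in tensor products of the operators $I/\sqrt d$ and
$T_a/\sqrt d$, all of which have norm at most one. This gives (\ref{almost})
with fewer than $d^{2k}$ coefficients $\alpha_F$. Each is an average of $K$
independent centred variables bounded by $d^k$. So
$\E\,\eta\le d^{3k}/\sqrt K=d^{-2k}$, and $\eta=o(1)$ with probability
$1-o(1)$. We fix a list with this property and those of the previous
subsection.

Use the measurement (\ref{complete}) and answer $j$. By (\ref{moment}), the
mean of $d\langle\psi|\Pi_j|\psi\rangle$ is at least
\[
\frac1{(1+\eta)K\kappa_{k+1}}\sum_j\sum_{l=1}^k
\per G(v_{j1},\dots,v_{jk},v_{jl}).
\]
The vectors $v_{j1},\dots,v_{jk}$ are nearly orthogonal and one of them is
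repeated, so each permanent is $2+o(1)$. The mean score is thus at least
$k-o(1)$, which proves part (a).

If we replace all the copies but the first by maximally mixed states, the
permanents become $1+|\langle v_{j1}|v_{jl}\rangle|^2$. This gives the score
$1-o(1)$ for a single copy mentioned in Section \ref{results}.

\subsection{The bound for LOCC}

Take an LOCC measurement on $n=o(\sqrt{d/\ln d})$ copies. By refining it we
may suppose that the final $\phi_i$ are pure. Put
\[
x_{ij}(t)=\Tr\Pi_j\phi_i(t),\qquad x_{ij}=x_{ij}({\rm end}).
\]
We first show that the measurement cannot make two copies point at the same
member of the list.

Let $y_{ij}=x_{ij}{\bf 1}\{x_{ij}>2s\}$. Fix $j$ and $i\ne i'$. Let $\sigma$
be the first time at which $x_{ij}(t)$ or $x_{i'j}(t)$ exceeds $2s$, or the
end if there is no such time. Both start at $k/d\le s$, and only one of them
changes at each step. So when one of them first exceeds $2s$, the other is
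still at most $2s$.

Under $Q$ the product $x_{ij}(t)x_{i'j}(t)$ is a martingale, and
$y_{ij}y_{i'j}=0$ unless the threshold is crossed. Also $x\le2(x-s)_+$ when
$x>2s$. Therefore
\begin{eqnarray*}
\E_Q\,y_{ij}y_{i'j}
&\le&4s\,\E_Q\big[(x_{ij}(\sigma)-s)_++(x_{i'j}(\sigma)-s)_+\big]\\
&\le&4s\,\E_Q\big[(x_{ij}-s)_++(x_{i'j}-s)_+\big],
\end{eqnarray*}
where the last step is Jensen's inequality. Summing over $j$ and using
(\ref{spread}) gives $\E_Q\sum_jy_{ij}y_{i'j}\le160s$.

For nonnegative numbers,
$\sum_iy_i\le\max_iy_i+(\sum_{i\ne i'}y_iy_{i'})^{1/2}$. Since
$n^2s=o(1)$, we conclude that
\begin{equation}
\E_Q\max_j\sum_ix_{ij}\le\max_j\|\Pi_j\|+2ns+n\sqrt{160s}\le1+o(1).
\label{one}
\end{equation}

It remains to relate this to the score. Here we use the fact that well below
$\sqrt d$ copies, product measurements can hardly detect that the copies are
identical \cite{CCHL,Harrow}.

Let $G$ be the Gram matrix of the final $\phi_i$, and put
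$\epsilon=(n^2\ln d/d)^{1/4}$, which tends to zero. Let ${\cal G}$ be the
event that the Hilbert-Schmidt norm of $G-I$ is at most $\epsilon$. Since
$\E_Q\,\phi_i\otimes\phi_{i'}=I/d^2$, we have $\E_Q|G_{ii'}|^2=1/d$ for
$i\ne i'$. Hence $Q({\cal G}^c)\le n^2/(d\epsilon^2)$.

By (\ref{likelihood}) and (\ref{moment}), the true probability of a record
is its $Q$-probability times $\per G/\kappa_n$. A positive semidefinite
matrix with unit diagonal has permanent at least one \cite{Marcus}, and
$\kappa_n=1+O(n^2/d)$. Therefore $\Pr({\cal G}^c)=O(n^2/(d\epsilon^2))$.

Whatever the answer $j$, the quantity $\langle\psi|\Pi_j|\psi\rangle$ is at
most $s$ plus the number of vectors in the list whose squared overlap with
$\psi$ exceeds $s_0$. By (\ref{tail}), the event ${\cal G}^c$ thus
contributes at most
\[
ds\Pr({\cal G}^c)+dKk(8Kk)^{-2}=o(1)
\]
to the mean of $d\langle\psi|\Pi_j|\psi\rangle$.

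On ${\cal G}$, let $B$ be the matrix with zero diagonal and off-diagonal
entries $|G_{ii'}|$. Decomposing permutations into cycles gives
\[
\per(I+B)\le\exp\Big(\sum_{f\ge2}\Tr B^f/f\Big)=1+O(\epsilon^2).
\]
For a unit vector $v$ put $\gamma_i=|\langle v|\phi_i\rangle|$. We expand
$\per G(\phi_1,\dots,\phi_n,v)$ according to the cycle which contains $v$,
and take absolute values. This gives
\[
\per G(\phi_1,\dots,\phi_n,v)
\le\per(I+B)\Big(1+\sum_{f\ge0}\gamma\cdot B^f\gamma\Big)
\le(1+O(\epsilon))(1+|\gamma|^2).
\]
Apply this to the $k$ vectors of the answer, and use (\ref{moment}) with
$n+1$ factors. The event ${\cal G}$ contributes at most
\[
(1+O(\epsilon))\Big(k+\E_Q\max_j\sum_ix_{ij}\Big)
\]
to the mean of $d\langle\psi|\Pi_j|\psi\rangle$. By (\ref{one}) this is at
most $k+1+o(1)$. This proves part (b).

\section{Conclusions and Open Questions}

The Fisher information of a measurement on identical copies obeys (\ref{GM})
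as soon as the POVM elements are products. We have shown that this does not
make such a measurement comparable to a local one. Near the maximally mixed
state, the largest factor in copies which a nonentangled measurement can
save over LOCC in a large ensemble lies between a constant times $d/\ln d$
and $d+1$, for large even $d$. The upper limit applies to all collective
measurements. For pure states a nonentangled measurement on two copies can
outperform LOCC on a number of copies exponential in the number of qubits.

It follows that a lower bound argument which uses only the product form of
the POVM elements can be very far from the truth for LOCC. In our proofs the
missing ingredient is that a local measurement can be interrupted at the
moment it begins to favour a particular answer.

Several questions remain. We do not know whether the logarithm in Theorem I
can be removed. For questions with two answers our exponent $0.04$ is far
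from the upper limit $1$, and we do not know whether such a question can
separate a bounded number of copies from a power of $d$. Theorem IV stops at
about $\sqrt d$ copies for every $k$, and it is natural to ask whether LOCC
really needs about $d^{1-1/k}$ copies to reach the score $k$. Finally, our
nonentangled measurements require quantum interaction between the copies. It
would be interesting to know how little of it suffices.

\end{document}
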